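\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\qed}{\hfill$\square$\par}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eff}[1]{\langle\kern-.23em\langle #1\rangle\kern-.23em\rangle}
\newcommand{\tn}[1]{|\kern-.12em|\kern-.12em| #1 |\kern-.12em|\kern-.12em|}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Effective Single-User Dynamics of Iterative CDMA Multiuser Detectors}
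\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mimura and Okada used generating functional analysis to derive a single-user process that describes
parallel interference cancellation (PIC) in a large, randomly spread code-division multiple-access (CDMA) channel.
We give a short proof of their result for binary spreading codes, every load, every noise level,
and any fixed number of stages.
The transfer function may be any function of at most linear growth that is continuous almost everywhere
and not almost everywhere constant, so both soft-PIC and hard-PIC are included.

The proof splits multiplication by the code matrix into a cavity operator and the adjoint of a second cavity operator.
One use of the Cauchy--Schwarz inequality bounds the error of this splitting.
One product of cosines then gives both the Gaussian noise and the Onsager reaction.
The same argument proves the decoupling principle for the generic detector with memory and fading,
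provided that the transfer function grows at most linearly and the limiting fields almost surely avoid its discontinuities.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{terative} multiuser detectors for code-division multiple-access (CDMA) channels
use the same spreading codes at every stage \cite{VA,DSR,Kab,TO}.
A user's tentative decision therefore comes back to that user through the decisions of the others.
This feedback is the Onsager reaction.
Mimura and Okada \cite{MO} computed it in the large-system limit by generating functional analysis.
Their main result, \cite[Proposition 1]{MO}, replaces the soft parallel interference canceller (soft-PIC)
by a single-user process with colored Gaussian noise and a retarded self-interaction.
Section IX of \cite{MO} extends it to a generic detector with fading.
Their derivation assumes self-averaging and evaluates a path integral at a formal saddle point.

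Rigorous proofs of equations of this kind are now known.
For Gaussian matrices, the conditioning method of Bolthausen \cite{Bol} and of Bayati and Montanari \cite{BM}
has been extended to general first-order methods \cite{CMW,CCM,GTMKZ},
and Reeves has given a direct coupling proof \cite{Ree}.
Binary codes require a further universality theorem.
Such theorems have been proved by moment expansions over graphs \cite{BLM,WZF},
and by interpolation or Lindeberg arguments with bounds on higher derivatives of the iterates \cite{CL,Han}.

The two proofs closest to ours treat non-Gaussian matrices directly.
Jones and Pesenti \cite{JP} expand polynomial iterations in a basis of Fourier diagrams
and classify the limits of all diagrams.
Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} make the dynamical cavity method rigorous for Lipschitz iterations.
They smooth the nonlinearities, bound all moments of mixed derivatives of every order,
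and then apply a Taylor expansion and a Lindeberg replacement.
Discontinuous nonlinearities have been considered for Gaussian matrices, for example in \cite{RTA}.

Here we give a proof that needs no Gaussian comparison model, no diagrams, and no estimates of higher derivatives.
It consists of a second-moment bound (Lemma \ref{lem:split}),
a characteristic-function computation (Lemma \ref{lem:gauss}), and a short induction over the stages.
Besides textbook probability, it uses only the standard bound on the norm of a random sign matrix.
The number of stages is fixed, as in \cite{MO}.
The transfer function must grow at most linearly and be almost surely continuous at the limiting fields.
We verify these conditions for soft-PIC, hard-PIC, and the two other detectors studied in \cite{MO}.
For Lipschitz transfer functions only the proof is new.
Several of the works above allow other entry distributions or give rates of convergence, which we do not.

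Several ideas are borrowed.
Cavity fields come from \cite{MPV}, and were used for iterative algorithms in \cite{CT,BHX,DGPZ}.
The decomposition of a matrix--vector product into a Gaussian part and a correction appears in \cite{Yang},
and in \cite{JP} as a pair of raising and lowering operations on trees.
The use of Boolean Fourier analysis for this problem also follows \cite{JP}.
Our stable vectors are a vector version of noise stability \cite{BKS}.
Comparison with an idealized iteration is used in \cite{JP,Ree},
and \cite{Ree} defines the reaction coefficients by regression, as we do.
Our contribution is to realize the two parts at finite size as bounded operators built from conditional expectations.
Because they are bounded, it is enough to compute their action on complex exponentials.

Sections \ref{sec:model} and \ref{sec:alg} define the channel and the detectors.
Section \ref{sec:cavity} develops the method.
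Sections \ref{sec:generic} and \ref{sec:PIC} apply it to the generic detector and to PIC.
Section \ref{sec:decouple} discusses decoupling and the cancellation of the reaction,
and Section \ref{sec:conclusion} concludes.
The appendices prove two routine lemmas and identify the response function.

\section{System Model and Notations}\label{sec:model}

There are $K$ users, indexed by $k$, and $N$ chips, indexed by $\mu$.
Limits are taken as $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$.
The $N\times K$ code matrix $\vec S$ has independent entries $S_{\mu k}$, uniform on $\{\pm N^{-1/2}\}$,
and its $k$th column is $\vec s_k$.
The received signal, the matched filter output and the correlation matrix are
\begin{equation}
 \vec y=\sum_{k}a_kb_k\vec s_k+\sigma_0\vec n,\qquad
 \vec h=\vec S^\top\vec y,\qquad \vec W=\vec S^\top\vec S .
\end{equation}
Here $b_k\in\{\pm1\}$ is a bit, $a_k$ is an amplitude, $\sigma_0\ge0$, and $\vec n$ is a standard Gaussian vector.

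A \emph{user vector} has length $K$ and a \emph{chip vector} has length $N$.
Both are random, depend on $N$, and are written in boldface.
For either kind we put
\begin{equation}
 \|\vec x\|^2:=\frac1N\sum_i|x_i|^2,\qquad \tn{\vec x}^2:=\E\|\vec x\|^2 .
\end{equation}
Gram matrices are also normalized by $1/N$.
We write $\vec x\simeq\vec x'$ if $\|\vec x-\vec x'\|\to0$ in probability.

There is an absolute constant $C$ such that
$\|\vec S\|_\op\le C(1+\sqrt{K/N}+\lambda/\sqrt N)$ with probability at least $1-2\rme^{-\lambda^2}$,
for every $\lambda>0$ \cite[Theorem 4.4.5]{Ver}.
Hence every moment of $\|\vec S\|_\op$ is bounded,
and multiplication by $\vec S$ or $\vec S^\top$ preserves $\simeq$.

Stages $s,s',\tau$ run over $\{-1,0,\dots,t\}$, with $t$ fixed.
Matrices in ordinary type act on the stage index, so that $(J\vec x)^{(s)}=\sum_\tau J^{(s,\tau)}\vec x^{(\tau)}$.
The identity matrix is $I$, and $\mathbf 1$ has all entries equal to one.

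\section{Detection Algorithms}\label{sec:alg}

We write $x_k^{(s)}$ for the tentative decision that is called $\tilde b_k^{(s)}$ in \cite{MO}.
Every detector has the form
\begin{equation}
 x_k^{(-1)}=0,\qquad x_k^{(s+1)}=f(u_k^{(s)}), \label{eq:update}
\end{equation}
where $f:\mathbb R\to\mathbb R$ is the transfer function and $u_k^{(s)}$ is the field of user $k$.

\subsection{Soft-PIC and Hard-PIC}

\begin{definition}
(PIC) The parallel interference canceller uses
\begin{equation}
 u_k^{(s)}=h_k-\sum_{k'\ne k}W_{kk'}x_{k'}^{(s)}+\theta_k^{(s)} .
\end{equation}
The external messages $\theta_k^{(s)}$ serve to define the response function, and are otherwise zero.
Soft-PIC has $f(u)=\tanh(u/\sigma^2)$ with $\sigma>0$.
Hard-PIC has $f=\sgn$, where $\sgn(0)=1$. \qed
\end{definition}

\subsection{Generic Detector}

\begin{definition}
(Generic detector \cite[Section IX]{MO})
Given numbers $\alpha^{(s)}$ and lower triangular matrices $J$ and $\hat\Gamma_k$, the generic detector uses
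\begin{equation}
 \vec u^{(s)}=\alpha^{(s)}\vec h-\vec W(J\vec x)^{(s)}-(\hat\Gamma\vec x)^{(s)}+\vec\theta^{(s)}, \label{eq:generic}
\end{equation}
where $(\hat\Gamma\vec x)^{(s)}$ has entries $\sum_{\tau\le s}\hat\Gamma_k^{(s,\tau)}x_k^{(\tau)}$. \qed
\end{definition}

Our $\alpha^{(s)}$ is $R^{(s)}$ in \cite{MO}.
Since $W_{kk}=1$, PIC is the case $\alpha=\mathbf 1$, $J=I$, $\hat\Gamma_k=-I$.
With $e_k^{(s)}:=\alpha^{(s)}a_kb_k-(Jx_k)^{(s)}$, equation (\ref{eq:generic}) reads
\begin{equation}
 \vec u^{(s)}=\vec S^\top\bigl(\sigma_0\alpha^{(s)}\vec n+\vec S\vec e^{(s)}\bigr)
 -(\hat\Gamma\vec x)^{(s)}+\vec\theta^{(s)} . \label{eq:generic2}
\end{equation}

\begin{assumption}\label{as:main}
The user data $\xi_k:=(b_k,a_k,\theta_k,\hat\Gamma_k)$ are i.i.d.\ copies of a fixed random variable
$\xi=(b,a,\theta,\hat\Gamma)$ with finite second moments and bounded $\hat\Gamma$.
The codes, the noise and the user data are independent.
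The function $f$ is Borel, and $|f(u)|\le C(1+|u|)$ for some $C$. \qed
\end{assumption}

\section{Cavity Operators}\label{sec:cavity}

Every statement in this section has a transposed version, in which users and chips are exchanged,
$\vec S$ becomes $\vec S^\top$, and the noise takes the place of the user data.
The normalizations by $N$ are kept, so $K/N$ and $\beta$ become $1$.
The proofs are the same.

\subsection{Profiles}

\begin{definition}
(Profile) Let $\vec x$ be a finite tuple of real vectors of the same length, with rows $x_i\in\mathbb R^m$.
Let $i$ and $i'$ be uniform indices, independent of each other and of $\vec x$.
We say that $\vec x$ has \emph{profile} $X$ if $(x_i,x_{i'})$ converges in law to two independent copies of $X$,
and $|x_i|^2$ is uniformly integrable.

Consider Borel functions on $\mathbb R^m$ that are almost surely continuous at $X$.
Such a function is \emph{admissible} for $X$ if it is bounded by $C(1+|x|)$,
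and is a \emph{test function} for $X$ if it is bounded by $C(1+|x|^2)$. \qed
\end{definition}

Functions are applied row by row, and $\langle\cdot\rangle$ denotes the arithmetic mean over the rows.

\begin{lemma}\label{lem:profile}
In (a) and (b), let $\vec x$ have profile $X$, let $F$ be admissible, and let $\varphi$ be a test function.
\begin{itemize}
\item[(a)] $F(\vec x)$ has profile $F(X)$.
 Moreover, $\langle\varphi(\vec x)\rangle\to\E\varphi(X)$ and $\max_i|x_i|^2/N\to0$, both in $L^1$.
\item[(b)] If $\vec x'\simeq\vec x$, then $F(\vec x')\simeq F(\vec x)$,
 and $\langle\varphi(\vec x')\rangle\to\E\varphi(X)$ in probability.
\item[(c)] Conversely, $\vec x$ has profile $X$ if
 $\langle\rme^{\rmi\lambda\cdot\vec x}\rangle\to\E\rme^{\rmi\lambda\cdot X}$ in probability for every $\lambda\in\mathbb R^m$,
 and $\limsup\E\langle|\vec x|^2\rangle\le\E|X|^2<\infty$. \qed
\end{itemize}
\end{lemma}

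These are standard facts on weak convergence. Appendix \ref{app:profile} gives the details.

\subsection{Stable Vectors}

Let $\E_k$ average over column $k$ of $\vec S$, and let $\E^\mu$ average over row $\mu$, with everything else fixed.

\begin{definition}
(Cavity operators) For a user vector $\vec x$ and a chip vector $\vec r$, possibly complex, put
\begin{equation}
 (\cU\vec x)_\mu:=\sum_kS_{\mu k}\,\E^\mu x_k,\qquad
 (\cV\vec r)_k:=\sum_\mu S_{\mu k}\,\E_kr_\mu .
\end{equation}
Transposition exchanges $\cU$ and $\cV$. \qed
\end{definition}

Since $\E_k\vec r$ is independent of $\vec s_k$,
\begin{equation}
 \E|(\cV\vec r)_k|^2=\tn{\E_k\vec r}^2\le\tn{\vec r}^2 . \label{eq:bounded}
\end{equation}
Thus $\cV$ has norm at most $\sqrt{K/N}$ with respect to $\tn{\cdot}$, and so does its adjoint
\begin{equation}
 \cV^*\vec x=\sum_k\E_k[\vec s_kx_k].
\end{equation}
Likewise, $\cU$ and $\cU^*$ have norm at most $1$.

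For a set $\cA$ of pairs $(\mu,k)$, let $\chi_\cA:=\prod_{(\mu,k)\in\cA}\sqrt N S_{\mu k}$.
These products form an orthonormal basis of the functions of $\vec S$.
So every vector has an expansion $x_i=\sum_\cA\hat x_i(\cA)\chi_\cA$,
with coefficients that depend only on the noise and the user data.
Its \emph{degree} is the largest $|\cA|$ that occurs, and $\vec x^{>d}$ denotes the part with $|\cA|>d$.
The operator $1-\E_k$ keeps exactly the terms in which $\cA$ meets column $k$,
and $1-\E^\mu$ keeps those in which $\cA$ meets row $\mu$.

\begin{definition}
(Stability) A vector $\vec x$ is \emph{stable} if $\tn{\vec x}$ is bounded and
$\lim_{d\to\infty}\limsup_{N\to\infty}\tn{\vec x^{>d}}=0$. \qed
\end{definition}

Stable vectors form a linear space, which is closed with respect to the seminorm $\limsup_N\tn{\cdot}$.

\begin{lemma}\label{lem:stable}
Let $\vec x$ be a stable user vector and $\vec r$ a stable chip vector.
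\begin{itemize}
\item[(a)] $\cV\vec r$ is stable.
\item[(b)] If $\vec x$ is real, and the $c_k$ do not depend on $\vec S$ and satisfy $|c_k|\le1$,
 then $(c_k\rme^{\rmi x_k})_k$ is stable.
\item[(c)] $K^{-1}\sum_k\|\vec r-\E_k\vec r\|$ and $K^{-1}\sum_k(x_k-\E_kx_k)$ tend to zero in $L^2$. \qed
\end{itemize}
\end{lemma}

Each part follows from Parseval's identity in a few lines; see Appendix \ref{app:stable}.

\subsection{Splitting of the Code Matrix}

\begin{lemma}\label{lem:split}
Every stable user vector $\vec x$ satisfies $\vec S\vec x\simeq\cU\vec x+\cV^*\vec x$. \qed
\end{lemma}

\begin{IEEEproof}
Put $\mathcal T:=\vec S-\cU-\cV^*$, and suppose first that $\vec x$ has degree at most $d$.
Since $\E^\mu x_k$ does not involve $S_{\mu k}$, we have $\E_k[S_{\mu k}\E^\mu x_k]=0$. Therefore
\begin{equation}
 (\mathcal T\vec x)_\mu=\sum_k(1-\E_k)\bigl[S_{\mu k}(1-\E^\mu)x_k\bigr]
 =\frac1{\sqrt N}\sum_{(k,\cA)}\hat x_k(\cA)\,\chi_{\cB} .
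\end{equation}
Here $\cB$ is the symmetric difference of $\cA$ and $\{(\mu,k)\}$,
and the last sum is over the pairs for which $\cA$ meets row $\mu$ and $\cB$ meets column $k$.
For fixed $\mu$, a given $\cB$ thus arises from at most $|\cB|\le d+1$ pairs.
A given pair $(k,\cA)$ occurs for at most $|\cA|\le d$ values of $\mu$.
Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}
 \tn{\mathcal T\vec x}^2\le\frac{d(d+1)}N\,\tn{\vec x}^2 . \label{eq:split}
\end{equation}
For stable $\vec x$, apply (\ref{eq:split}) to $\vec x-\vec x^{>d}$.
The remainder satisfies
\[
 \E\|\mathcal T\vec x^{>d}\|\le\bigl((\E\|\vec S\|_\op^2)^{1/2}+1+\sqrt{K/N}\bigr)\tn{\vec x^{>d}} .
\]
Let $N\to\infty$ and then $d\to\infty$.
\end{IEEEproof}

\subsection{Gaussian Fields and Their Reaction}

The next lemma shows that $\cV$ produces Gaussian fields and that $\cV^*$ performs linear regression on them.

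\begin{lemma}\label{lem:gauss}
Let $\vec r^1,\dots,\vec r^m$, $m\ge0$, be stable real chip vectors with a joint profile,
and let $\Sigma$ be the limit of their Gram matrix.
Put $\vec v:=(\cV\vec r^1,\dots,\cV\vec r^m)$, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of $\xi$.
\begin{itemize}
\item[(a)] $(\vec v,\vec\xi)$ has profile $(Z,\xi)$.
\item[(b)] Let $F$ be admissible for $(Z,\xi)$.
 Choose any $g$ such that $g\cdot Z$ is the orthogonal projection of $F(Z,\xi)$ on the span of $Z^1,\dots,Z^m$ in $L^2$.
 Then $\vec x:=F(\vec v,\vec\xi)$ is stable, and
 \begin{equation}
  \vec S\vec x\simeq\cU\vec x+\beta\sum_jg_j\vec r^j . \label{eq:rule}
 \end{equation}
\end{itemize}
The matrix $\Sigma$ may be singular. \qed
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:split}, (\ref{eq:rule}) follows from the stability of $\vec x$ and
\begin{equation}
 \tn{\cV^*\vec x-\beta\,\textstyle\sum_jg_j\vec r^j}\to0 . \label{eq:adjoint}
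\end{equation}

\emph{Exponentials.}
Let $F(z,\xi)=\rme^{\rmi\lambda\cdot z+\rmi\eta\cdot\xi}$.
Put $\vec\rho:=\sum_j\lambda_j\vec r^j$ and $c_k:=\rme^{\rmi\eta\cdot\xi_k}$.
Then $x_k=c_k\exp(\rmi\vec s_k\cdot\E_k\vec\rho)$, and $\vec x$ is stable by Lemma \ref{lem:stable}(a),(b).

Let $\vec w$ be an independent copy of a column of $\vec S$, and let $\E'$ average over $\vec w$ only.
Because $\E_k\vec\rho$ does not involve $\vec s_k$,
\[
 \E_kx_k=c_k\,\E'\rme^{\rmi\vec w\cdot\E_k\vec\rho},\qquad
 \E_k[\vec s_kx_k]=c_k\,\E'[\vec w\,\rme^{\rmi\vec w\cdot\E_k\vec\rho}] .
\]
Replacing $\E_k\vec\rho$ by $\vec\rho$ changes the exponential by a function $Y$ with
$\E'|Y|^2\le\|\vec\rho-\E_k\vec\rho\|^2$.
Bessel's inequality gives $\|\E'[\vec wY]\|^2\le N^{-2}\E'|Y|^2$.
Summing over $k$, we get
\begin{equation}
 \Bigl|\frac1K\sum_k\E_kx_k-\langle\vec c\rangle\,\E'\rme^{\rmi\vec w\cdot\vec\rho}\Bigr|\le\delta,\qquad
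 \bigl\|\cV^*\vec x-K\langle\vec c\rangle\,\E'[\vec w\,\rme^{\rmi\vec w\cdot\vec\rho}]\bigr\|\le\frac KN\,\delta, \label{eq:replace}
\end{equation}
where $\delta:=K^{-1}\sum_k\|\vec\rho-\E_k\vec\rho\|$ tends to zero in $L^2$ by Lemma \ref{lem:stable}(c).
With $\sinc z=(\sin z)/z$, the two averages over $\vec w$ are
\begin{equation}
 \E'\rme^{\rmi\vec w\cdot\vec\rho}=\prod_\mu\cos\frac{\rho_\mu}{\sqrt N}=:p,\qquad
 N\,\E'[w_\mu\rme^{\rmi\vec w\cdot\vec\rho}]
 =\rmi\rho_\mu\,\underbrace{\sinc\frac{\rho_\mu}{\sqrt N}\prod_{\nu\ne\mu}\cos\frac{\rho_\nu}{\sqrt N}}_{=:p_\mu} .
 \label{eq:cos}
\end{equation}
By Lemma \ref{lem:profile}(a), $\|\vec\rho\|^2\to\lambda^\top\Sigma\lambda$ and $\max_\mu\rho_\mu^2/N\to0$ in $L^1$.
Hence $\langle\vec c\rangle p$ and $\langle\vec c\rangle p_\mu$ converge in probability, uniformly in $\mu$, to
\[
 \E[\rme^{\rmi\eta\cdot\xi}]\,\rme^{-\lambda^\top\Sigma\lambda/2}=\E F(Z,\xi),
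\]
and they are bounded by $1$.

The first bound in (\ref{eq:replace}) and Lemma \ref{lem:stable}(c) now give $\langle\vec x\rangle\to\E F$ in probability.
With (\ref{eq:bounded}) and Lemma \ref{lem:profile}(c), this proves (a).
The second bound and the uniform integrability of $\|\vec\rho\|^2$ give
$\tn{\cV^*\vec x-\rmi\beta(\E F)\vec\rho}\to0$.
This is (\ref{eq:adjoint}) with $g=\rmi\lambda\,\E F$,
which is a valid choice because $\E[ZF]=\rmi\Sigma\lambda\,\E F=\Sigma g$.

\emph{General $F$.}
Linear combinations of the exponentials are dense in $L^2$ of the law of $(Z,\xi)$,
by uniqueness of the Fourier transform.
Take such a combination $F'$ with $\E|F-F'|^2\le\epsilon$,
and let $\vec x'$ and $g'$ be its vector and its coefficients.
Part (a) and Lemma \ref{lem:profile}(a) give
\[
 \lim\tn{\vec x-\vec x'}^2=\beta\,\E|F-F'|^2\le\beta\epsilon,\qquad
 \lim\tn{\textstyle\sum_j(g_j-g'_j)\vec r^j}^2=\E|(g-g')\cdot Z|^2\le\epsilon .
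\]
The last inequality holds because a projection is a contraction.
Since $\cV^*$ is bounded and $\epsilon$ is arbitrary, both stability and (\ref{eq:adjoint}) pass to $\vec x$.
\end{IEEEproof}

\section{Analysis for the Generic Detector}\label{sec:generic}

\subsection{Effective Single-User Process and Result}

\begin{definition}\label{def:eff}
(Effective process) Let $v=(v^{(s)})$ be a centered Gaussian vector with covariance $R$, independent of $\xi$.
Write $\eff{\cdot}$ for the average over $(v,\xi)$. Put
\begin{align}
 &x^{(-1)}=0,\qquad x^{(s+1)}=f(u^{(s)}),\qquad e=ab\,\alpha-Jx,\qquad u=v+Me-\hat\Gamma x+\theta, \label{eq:eff}\\
 &M=(I+\beta JG)^{-1},\qquad D=\sigma_0^2\alpha\alpha^\top+\beta\eff{ee^\top},\qquad R=MDM^\top . \label{eq:MDR}
\end{align}
The matrix $G$ is strictly lower triangular,
and $(Gv)^{(s)}$ is the orthogonal projection of $x^{(s)}$ on the span of $v^{(<s)}:=(v^{(\tau)})_{\tau<s}$. \qed
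\end{definition}

This definition is recursive.
The variables $x^{(s)}$ and $e^{(s)}$ are functions of $(v^{(<s)},\xi)$.
They determine row $s$ of $G$, then row $s$ of the lower triangular matrix $M$,
and then the block of $R$ up to stage $s$.
That block is positive semidefinite and extends the previous one, so it defines $v^{(s)}$, and hence $u^{(s)}$.
If a row of $G$ is not unique, any choice may be made.

For $\tau\ge s$, the variable $v^{(\tau)}$ is a linear combination of $v^{(<s)}$
plus a centered variable independent of $(v^{(<s)},\xi)$.
So $x^{(s)}-(Gv)^{(s)}$ is orthogonal to all of $v$:
\begin{equation}
 \eff{xv^\top}=GR . \label{eq:GR}
\end{equation}

\begin{proposition}\label{prop:generic}
Let Assumption \ref{as:main} hold, and suppose that
\begin{equation}
 \text{$f$ is almost surely continuous at the effective field $u^{(s)}$, for each $s\le t$.} \label{eq:cont}
\end{equation}
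Then, for every test function $\varphi$ for $(\xi,u)$, the generic detector satisfies
\begin{equation}
 \frac1K\sum_k\varphi(\xi_k,u_k^{(-1)},\dots,u_k^{(t)})\to\eff{\varphi(\xi,u^{(-1)},\dots,u^{(t)})}
 \quad\text{in }L^1 . \label{eq:main}
\end{equation}
If (\ref{eq:generic}) holds only with $\simeq$ in place of equality, (\ref{eq:main}) still holds in probability. \qed
\end{proposition}

In (\ref{eq:eff}), the signal $ab$ has coefficient $M\alpha$, and the Onsager reaction is $-MJx$.
This is the process of \cite[Section IX]{MO}, up to misprints there such as the omission of $\eff{a^2}$ from $D$.

\subsection{Derivation of Proposition \ref{prop:generic}}

We build vectors that have the desired profile, and then check that they nearly solve the recursion of the detector.

By (\ref{eq:cont}) and induction on $s$, the variables $x^{(s)}$ and $e^{(s)}$ are admissible functions of $(v^{(<s)},\xi)$,
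and $u^{(s)}$ is an admissible function of $(v^{(\le s)},\xi)$.
(For the growth condition, truncate the arguments $b$ and $\hat\Gamma$ at their bounds.)
Let $\bar{\vec x}^{(s)}$, $\bar{\vec e}^{(s)}$ and $\bar{\vec u}^{(s)}$ be these same functions,
applied row by row to $\vec\xi$ and to user vectors $\vec v^{(\tau)}$.
The latter are defined recursively by
\begin{equation}
 \vec z^{(s)}:=\cU\bar{\vec e}^{(s)},\qquad
 \vec r^{(s)}:=\sum_{\tau\le s}M^{(s,\tau)}\bigl(\sigma_0\alpha^{(\tau)}\vec n+\vec z^{(\tau)}\bigr),\qquad
 \vec v^{(s)}:=\cV\vec r^{(s)} . \label{eq:ideal}
\end{equation}
We claim that the vectors $\vec r^{(\le s)}$ are stable and have a joint profile,
and that their Gram matrix tends to the corresponding block of $R$.
Assume this for $\vec r^{(<s)}$; for $s=-1$ the assumption is empty.

\emph{From users to chips.}
Apply Lemma \ref{lem:gauss} to $\vec r^{(<s)}$.
It shows that $(\vec v^{(<s)},\vec\xi)$ has profile $(v^{(<s)},\xi)$.
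Thus the vectors $\bar{\vec e}^{(\le s)}$ are stable and have profile $e^{(\le s)}$,
and their Gram matrix tends to the corresponding block of $\beta\eff{ee^\top}$.
By (\ref{eq:GR}) and the independence of $ab$ from $v$,
the projection of $e^{(s)}$ on the span of $v^{(<s)}$ is $-(JGv)^{(s)}$.
So (\ref{eq:rule}) gives
\begin{equation}
 \sigma_0\alpha^{(s)}\vec n+\vec S\bar{\vec e}^{(s)}
 \simeq\sigma_0\alpha^{(s)}\vec n+\vec z^{(s)}-\beta(JG\vec r)^{(s)}=\vec r^{(s)} . \label{eq:forward}
\end{equation}
The equality follows from (\ref{eq:ideal}) and $(I+\beta JG)M=I$.

\emph{From chips to users.}
Apply the transposed Lemma \ref{lem:gauss} to $\bar{\vec e}^{(\le s)}$.
In the profile of $(\vec z^{(\le s)},\vec n)$, the first part is centered Gaussian with covariance $\beta\eff{ee^\top}$
and is independent of the noise.
The vectors $\vec r^{(\le s)}$ are linear functions of this tuple.
Hence they are stable and have a joint profile, and their Gram matrix tends to the block of $MDM^\top=R$.
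This proves the claim.
The regression coefficients of $\vec r^{(s)}$ form row $s$ of $M$, so the transposed (\ref{eq:rule}) gives
\begin{equation}
 \vec S^\top\vec r^{(s)}\simeq\vec v^{(s)}+(M\bar{\vec e})^{(s)} . \label{eq:backward}
\end{equation}
By the claim at stage $t$ and Lemma \ref{lem:gauss}(a), the tuple $(\vec\xi,\bar{\vec u})$ has profile $(\xi,u)$.

\emph{Comparison with the detector.}
We have $\vec x^{(-1)}=\bar{\vec x}^{(-1)}=\vec0$.
Suppose that $\vec x^{(\tau)}\simeq\bar{\vec x}^{(\tau)}$ for $\tau\le s$.
Then $\vec e^{(s)}\simeq\bar{\vec e}^{(s)}$, and (\ref{eq:generic2}), (\ref{eq:forward}) and (\ref{eq:backward}) give
\[
 \vec u^{(s)}\simeq\vec v^{(s)}+(M\bar{\vec e})^{(s)}-(\hat\Gamma\bar{\vec x})^{(s)}+\vec\theta^{(s)}=\bar{\vec u}^{(s)} .
\]
By (\ref{eq:cont}) and Lemma \ref{lem:profile}(b), $\vec x^{(s+1)}\simeq\bar{\vec x}^{(s+1)}$.
Hence $\vec u^{(s)}\simeq\bar{\vec u}^{(s)}$ at all stages,
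and Lemma \ref{lem:profile}(b) yields (\ref{eq:main}) in probability.

If (\ref{eq:generic}) holds exactly, the linear growth of $f$ gives
$\|\vec u^{(s)}\|^2\le C(1+\|\vec S\|_\op)^{4(t+2)}(1+\|\vec\xi\|^2+\|\vec n\|^2)$.
The two factors are independent and uniformly integrable, so their product is uniformly integrable.
The convergence therefore holds in $L^1$. \qed

\subsection{Nondegeneracy}

Condition (\ref{eq:cont}) is automatic for continuous $f$.
The next lemma verifies it for hard decisions.

\begin{lemma}\label{lem:density}
Let Assumption \ref{as:main} hold, and let $f$ not be almost everywhere constant.
Suppose that $\alpha^{(-1)}\ne0$, that $\sigma_0^2+\eff{a^2}>0$, and that $J^{(s,s)}\ne0$ for $s\ge0$.
Then $R$ is positive definite and each $u^{(s)}$ has a density.
In particular, (\ref{eq:cont}) holds if $f$ is continuous almost everywhere. \qed
\end{lemma}

\begin{IEEEproof}
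Since $M$ is triangular with unit diagonal, a leading block of $R$ is positive definite exactly when that of $D$ is.
The hypotheses give $D^{(-1,-1)}>0$.
Suppose that the blocks up to stage $s$ are positive definite, and condition on $(v^{(<s)},\xi)$.
Then $u^{(s)}$ is a nondegenerate Gaussian variable, so it has a density.
Thus $x^{(s+1)}$, and with it $e^{(s+1)}$, is conditionally nonconstant, whereas $e^{(\le s)}$ is fixed.
A null vector $\lambda$ of the next block of $D$ satisfies $\lambda\cdot e=0$ almost surely.
This forces $\lambda^{(s+1)}=0$, and then $\lambda=0$.
\end{IEEEproof}

\section{Analysis for Soft-PIC and Hard-PIC}\label{sec:PIC}

We now take $a_k=b_k=1$, as in \cite[Section V]{MO}.
The response function of the finite system is
\begin{equation}
 G_{K}^{(s,s')}:=\frac1K\sum_k\frac{\partial\,\E x_k^{(s)}}{\partial\theta_k^{(s')}}\bigg|_{\theta=0} .
\end{equation}
For discontinuous $f$ this derivative need not exist.
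We therefore also consider $G_{K,\epsilon}$, which is the same quantity
after independent $\mathcal N(0,\epsilon^2)$ variables have been added to all external messages.

\begin{proposition}\label{prop:PIC}
Let $\beta>0$ and $\sigma_0\ge0$.
Let $f$ be Borel, of at most linear growth, continuous almost everywhere, and not almost everywhere constant.
The effective process of PIC is
\begin{equation}
 x^{(-1)}=0,\qquad x^{(s+1)}=f\bigl(\hat k^{(s)}+v^{(s)}+(\Gamma x)^{(s)}\bigr),\qquad v\sim\mathcal N(0,R),
\end{equation}
where $R$ is positive definite, $G^{(s,s')}=0$ for $s\le s'$, and
\begin{align}
 &m^{(s)}=\eff{x^{(s)}},\qquad C^{(s,s')}=\eff{x^{(s)}x^{(s')}},\qquad
  G^{(s,s')}=\eff{x^{(s)}(R^{-1}v)^{(s')}},\\
 &D^{(s,s')}=\sigma_0^2+\beta\bigl[1-m^{(s)}-m^{(s')}+C^{(s,s')}\bigr],\\
 &R=(I+\beta G)^{-1}D(I+\beta G^\top)^{-1},\qquad \Gamma=(I+\beta G)^{-1}\beta G,\qquad
  \hat k^{(s)}=\det\Lambda_{[s]} . \label{eq:RPIC}
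\end{align}
Here $\Lambda_{[s]}$ is the block of $I+\beta G^\top$ up to stage $s$, with its last row replaced by ones.
At any fixed stages, the following limits hold.
\begin{itemize}
\item[(a)] $K^{-1}\sum_kx_k^{(s)}\to m^{(s)}$ and $K^{-1}\sum_kx_k^{(s)}x_k^{(s')}\to C^{(s,s')}$ in $L^1$.
\item[(b)] If $\sgn\circ f$ is continuous almost everywhere, the fraction of users with $\sgn x_k^{(s)}\ne b_k$
 converges in $L^1$ to $P_b^{(s)}=\frac12(1-\eff{\sgn x^{(s)}})$.
\item[(c)] $\lim_{\epsilon\downarrow0}\lim_{K\to\infty}G_{K,\epsilon}=G$.
 If $f$ has a bounded Lipschitz derivative, then also $G_K\to G$. \qed
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Lemma \ref{lem:density} shows that $R$ is positive definite and that Proposition \ref{prop:generic} applies.
With $\alpha=\mathbf1$, $J=I$ and $\hat\Gamma=-I$, equation (\ref{eq:eff}) becomes
$e=\mathbf1-x$ and $u=M\mathbf1+v+(I-M)x$, where $M=(I+\beta G)^{-1}$.
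We have $I-M=\Gamma$.
Every leading block of $I+\beta G$ has determinant $1$, so Cramer's rule gives $(M\mathbf1)^{(s)}=\det\Lambda_{[s]}$.
The formulas for $D$, $R$ and $G$ are (\ref{eq:MDR}) and (\ref{eq:GR}).
Parts (a) and (b) are cases of (\ref{eq:main}), because the effective fields have densities.
Part (c) is deduced from (\ref{eq:main}) in Appendix \ref{app:response}.
\end{IEEEproof}

Soft-PIC meets every hypothesis above.
We thus obtain all of \cite[Proposition 1]{MO}, with the original definition of the response function.
In the statement printed there, the transpose in $R$ is on the other factor.
The order in (\ref{eq:RPIC}) is the one found in \cite[Sections V-C and IX]{MO},
and it gives the matched filter variance $R^{(-1,-1)}=\sigma_0^2+\beta$.
Hard-PIC meets every hypothesis except the last one in (c), and we do not claim $G_K\to G$ for it.
If $f$ is odd almost everywhere and the bits are random, $bx$ obeys the same effective process with noise $bv$.
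So the choice $b_k=1$ loses nothing for these two detectors.

The transfer function is called arbitrary in \cite{MO}, but some restriction is necessary.
Without a growth condition the effective averages can be infinite.
Without a continuity condition the conclusion can fail.
For example, let $\sigma_0=0$, and let $f$ equal $\sgn$ at irrational points and zero at rational points.
Every $h_k$ is rational, so $\vec x^{(0)}=\vec0$, whereas $m^{(0)}>0$.

\section{Decoupling Principle}\label{sec:decouple}

\subsection{Independent Single-User Channels}

Assume the hypotheses of Proposition \ref{prop:generic}, with (\ref{eq:generic}) exact.
The users are exchangeable, so bounded continuous functions $\varphi_1,\dots,\varphi_\ell$ satisfy
\[
 \E\prod_{j=1}^\ell\varphi_j(\xi_j,u_j)
 =\E\prod_{j=1}^\ell\langle\varphi_j(\vec\xi,\vec u)\rangle+O(1/K)\to\prod_{j=1}^\ell\eff{\varphi_j(\xi,u)} .
\]
Any fixed set of users therefore sees independent copies of the scalar channel (\ref{eq:eff}) in the limit.
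This is the decoupling principle of \cite[Section IX]{MO}.

\subsection{Cancellation of the Reaction}

The reaction-cancelling PIC of \cite{TO} subtracts $(\Gamma x_k)^{(s)}$ from the PIC field.
This is the choice $\hat\Gamma_k=\Gamma-I$, which is possible because row $s$ of $\Gamma=I-M$ is determined before $u^{(s)}$.
For $f$ as in Proposition \ref{prop:PIC}, Lemma \ref{lem:density} applies, and (\ref{eq:eff}) gives $u=\hat k+v$.
Only the entries $G^{(s,s-1)}$ of $G$ can then be nonzero.
The identity $\Gamma=\beta G(I-\Gamma)$ becomes
$(\Gamma x)^{(s)}=\beta G^{(s,s-1)}[x^{(s-1)}-(\Gamma x)^{(s-1)}]$, as in \cite[Proposition 3]{MO}.

The belief-propagation detector of \cite{Kab} has $f=\tanh$, $\theta=0$, $\alpha=J\mathbf1$
and $\hat\Gamma_k=-A$, where $A=\diag(A^{(s)})$ and
\[
 J^{(s,s)}=A^{(s)}=\frac1{\sigma^2+\beta(1-Q^{(s)})},\qquad
 J^{(s,\tau)}=\beta A^{(s)}(1-Q^{(s)})J^{(s-1,\tau)}\quad(\tau<s).
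\]
Here $\sigma>0$, and $Q^{(s)}=K^{-1}\sum_k(x_k^{(s)})^2$ is random.
Proposition \ref{prop:generic}, applied up to stage $s-1$, gives $Q^{(s)}\to\eff{(x^{(s)})^2}$ in probability.
So (\ref{eq:generic}) holds at stage $s$ up to $\simeq$ with the limiting coefficients,
and by induction the proposition applies at every stage.

Now use the limiting coefficients, and suppose that $u^{(\tau)}=A^{(\tau)}ab+v^{(\tau)}$ for $\tau<s$.
For $0\le\tau\le s$, Gaussian integration by parts shows that the only nonzero entry in row $\tau$ of $G$ is
$G^{(\tau,\tau-1)}=1-Q^{(\tau)}$.
Up to stage $s$ we then have $J=A(I+\beta GJ)$, and so $MJ=J(I+\beta GJ)^{-1}=A$.
Equation (\ref{eq:eff}) gives $u^{(s)}=A^{(s)}ab+v^{(s)}$.
The reaction thus vanishes at every fixed stage, in agreement with \cite{Kab,BM}.
In \cite{MO} this was checked by calculation for the first several stages.

\section{Conclusion}\label{sec:conclusion}

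We proved the effective single-user description of \cite{MO} for binary codes and a fixed number of stages,
for transfer functions of at most linear growth that satisfy (\ref{eq:cont}).
The argument rests on the bound (\ref{eq:split}) and the identities (\ref{eq:cos}).
The operator $\cV$ creates the Gaussian noise seen by a user, and the adjoint operators return the Onsager reaction.
We did not treat the limit $t\to\infty$, which \cite[Section VIII]{MO} studies under additional stationarity assumptions.

\appendices

\section{Derivation of Lemma \ref{lem:profile}}\label{app:profile}

(a) The first claim follows from the continuous mapping theorem and the growth bound.
If $\varphi$ is real and bounded, the same theorem shows that the first two moments of $\langle\varphi(\vec x)\rangle$,
namely $\E\varphi(x_i)$ and $\E[\varphi(x_i)\varphi(x_{i'})]$, tend to $\E\varphi(X)$ and its square.
Uniform integrability extends the $L^1$ convergence to all test functions by truncation.
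It also gives the last claim, because $\max_i|x_i|^2\le T+\sum_{i:|x_i|^2>T}|x_i|^2$ for every $T>0$.

(b) Replace $\vec x'$ by $\vec x$ on the event $\|\vec x'-\vec x\|>1$, whose probability tends to zero.
Then $\tn{\vec x'-\vec x}\to0$, so $(\vec x,\vec x')$ has profile $(X,X)$.
Apply (a) to the test functions $|F(x)-F(x')|^2$ and $\varphi(x')$.

(c) The characteristic function of $(x_i,x_{i'})$ is
$\E[\langle\rme^{\rmi\lambda\cdot\vec x}\rangle\langle\rme^{\rmi\lambda'\cdot\vec x}\rangle]$,
so L\'evy's continuity theorem gives the convergence in law.
The hypothesis and Fatou's lemma give $\E|x_i|^2\to\E|X|^2$.
Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit,
are uniformly integrable. \qed

\section{Derivation of Lemma \ref{lem:stable}}\label{app:stable}

Each expression in the lemma is Lipschitz in $\vec x$ or $\vec r$ with respect to $\tn{\cdot}$, uniformly in $N$.
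We may therefore assume that $\vec x$ and $\vec r$ have degree at most a fixed $d$.

(a) The vector $\cV\vec r$ has degree at most $d+1$.

(b) For a function $Y$ of $\vec S$, let $Y^{\mu k}$ be its value after the sign of $S_{\mu k}$ is flipped.
Parseval's identity gives the total influence formula \cite[Chapter 2]{OD}:
\[
 \sum_\cA|\cA|\,\E|\hat Y(\cA)|^2=\frac14\sum_{\mu,k}\E|Y-Y^{\mu k}|^2 .
\]
The right side does not increase when $Y=x_k$ is replaced by $x'_k:=c_k\rme^{\rmi x_k}$.
Hence $\tn{(\vec x')^{>d'}}^2\le(d/d')\tn{\vec x}^2$ for every $d'\ge1$.

(c) A set $\cA$ with $|\cA|\le d$ meets at most $d$ columns. Therefore
\[
 \sum_k\tn{\vec r-\E_k\vec r}^2\le d\,\tn{\vec r}^2,\qquad
 \E\Bigl|\sum_k(x_k-\E_kx_k)\Bigr|^2
 =\sum_\cA\E\Bigl|\sum_{k:\ \cA\text{ meets column }k}\hat x_k(\cA)\Bigr|^2\le dN\tn{\vec x}^2 .
\]
Both averages in (c) thus have second moment $O(d/K)$. \qed

\section{Derivation of Proposition \ref{prop:PIC}(c)}\label{app:response}

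Let $\zeta_k^{(s)}\sim\mathcal N(0,\epsilon^2)$ be the added variables,
and mark the effective process with $\theta=\zeta$ by a subscript $\epsilon$.
Differentiating the Gaussian density and applying (\ref{eq:main}), we get
\[
 G_{K,\epsilon}^{(s,s')}=\frac1{K\epsilon^2}\sum_k\E[x_k^{(s)}\zeta_k^{(s')}]
 \to\epsilon^{-2}\eff{x^{(s)}\zeta^{(s')}}_\epsilon .
\]
The effective $x$ is a function of $v+\zeta$.
Given this sum, $\epsilon^{-2}\zeta$ and $R_\epsilon^{-1}v$ have the same conditional mean,
namely $(R_\epsilon+\epsilon^2I)^{-1}(v+\zeta)$.
By (\ref{eq:GR}), the limit above is $G_\epsilon^{(s,s')}$.

Next we show that $G_\epsilon\to G$.
Write $v=L_\epsilon\omega$ and $\zeta=\epsilon\omega'$,
where $L_\epsilon$ is the lower triangular Cholesky factor of $R_\epsilon$,
and $\omega,\omega'$ are independent standard Gaussian vectors.
Suppose that the blocks of $G_\epsilon$ and $R_\epsilon$ before stage $s$ converge,
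and that $x_\epsilon^{(\le s)}$ converges almost surely and in $L^2$.
Since $R$ is positive definite, row $s$ of $G_\epsilon$ converges.
So do the blocks of $M_\epsilon$, $R_\epsilon$ and $L_\epsilon$ up to stage $s$,
and $u_\epsilon^{(s)}\to u^{(s)}$ almost surely.
By (\ref{eq:cont}), $x_\epsilon^{(s+1)}$ converges almost surely.
It is bounded by $C(1+|\omega|+|\omega'|)$ for small $\epsilon$, so it also converges in $L^2$.
This induction proves the first assertion.

Finally, let $f'$ be bounded and Lipschitz.
For $s\le s'$ all the responses vanish.
For $s>s'$ and $\epsilon\ge0$, the chain rule gives
\[
 G_{K,\epsilon}^{(s,s')}=\frac1K\,\E\tr\bigl[\vec\Delta^{(s-1)}(I-\vec W)\vec\Delta^{(s-2)}\cdots(I-\vec W)\vec\Delta^{(s')}\bigr],
 \qquad\vec\Delta^{(\tau)}:=\diag\bigl(f'(u_k^{(\tau)})\bigr).
\]
Adding $\vec\zeta$ changes each $\vec u^{(\tau)}$ by at most
$C(1+\|\vec W\|_\op)^{t+1}\sum_{\tau'}\|\vec\zeta^{(\tau')}\|$ in the norm $\|\cdot\|$.
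Change the diagonal factors one at a time, and use
$|\tr(\vec B\vec\Delta)|\le\|\vec B\|_\op\sum_k|\Delta_{kk}|$ for diagonal $\vec\Delta$.
Since $\|\vec W\|_\op$ has bounded moments, we obtain
$|G_{K,\epsilon}^{(s,s')}-G_K^{(s,s')}|\le C\epsilon$ uniformly in $K$.
With the first assertion, this gives $G_K\to G$. \qed

\end{document}
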